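# When local intrinsic dimensionality forces the curse of dimensionality: search lower bounds under a power-law envelope

Claude

*Autonomous unpublished manuscript*

**Abstract** Local intrinsic dimensionality (LID) is widely used as a measure of the difficulty of similarity search. This paper asks whether a high LID actually forces search to be hard. Data and queries are drawn independently from a distribution on Euclidean space $\mathbb{R}^D$. We assume only that its distance distributions lie below a common power law of exponent $d$ at all radii, and that most of them meet it, up to a factor polynomial in $D$, at the nearest neighbor radius. Once $d$ exceeds a large multiple of $\sqrt{D\ln D}$, *every* such distribution is hard. An index of lists, designed with full knowledge of the distribution but independently of the sample, needs either $2^{\Omega(d)}$ copies of each point or query time $\exp(\Omega(d^2/D))$. An arbitrary data structure, with word size and space per point polynomial in $D$, needs $\Omega(d/\ln D)$ memory probes. For list indexes, the threshold and, when $d\le D/4$, the exponent $d^2/D$ are optimal up to constant factors. Both lower bounds follow from a new inequality on the number of neighbors that queries can share.

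**Keywords** Intrinsic dimension · Curse of dimensionality · Nearest neighbor search · Time-space trade-offs · Cell-probe complexity

## 1 Introduction

The number of features used to represent data is a poor guide to the cost of searching it. Some datasets with thousands of features are easy to index, while others with far fewer are not. The usual explanation is that the cost depends on an intrinsic dimension.

The LID model of Houle (2013) makes this proposal precise. It measures the rate at which probability accumulates as a ball around the query grows. Amsaleg et al. (2018) developed estimators of this rate from a power-law model of neighbor distances, and proposed their use in assessing the complexity of data and in designing retrieval benchmarks. The relationship between LID and query cost has since been studied experimentally (Aumüller and Ceccarello 2019; Faghfoor Maghrebi et al. 2026).

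One half of the explanation has a firm theoretical basis. If neighborhoods grow with exponent at most $d$, queries can be answered in time $2^{O(d)}\log n$ (Karger and Ruhl 2002; Beygelzimer et al. 2006). A measure of difficulty also needs a converse: a high value should imply that the data at hand is hard, even for an index tailored to it.

Existing lower bounds do not provide this converse. The classical analyses assume uniform data or a global concentration property (Weber et al. 1998; Beyer et al. 1999; Shaft and Ramakrishnan 2006; Pestov 2013). Pestov points out the resulting need for a theory that equates indexability with low intrinsic dimension. The bounds for hashing, graph search and cell probes concern particular instances on cubes and spheres (Andoni et al. 2006, 2017; Pătraşcu and Thorup 2009; Lu 2026). Krauthgamer and Lee (2005) obtain bounds in terms of doubling dimension, but in a black-box model in which the query has no Euclidean coordinates to exploit. Closest to the present work, Panigrahy et al. (2010) derive cell-probe bounds from the expansion of a neighborhood graph. That expansion must be established separately for each distribution.

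We show that the distance distributions alone can force hardness, and that whether they do so depends on the representational dimension $D$. The deciding quantity is $d^2/D$. Under the power-law envelope of Definition 2, with slack polynomial in $D$, the contributions are as follows.

- **Instability of neighborhoods.** Partition the space into arbitrary cells, which may be as much as $2^d$ times less probable than a neighborhood. On average, two queries from the same cell share at most a fraction $d^3\exp(-\Omega(d^2/D))$ of a neighborhood (Theorem 1).
- **A trade-off for list indexes.** Any system of lists chosen independently of the sample needs $2^d/\mathrm{poly}(D)$ copies of each point or query time $\exp(\Omega(d^2/D))/\mathrm{poly}(D)$ (Theorem 2).
- **A bound for all data structures.** Once $d$ exceeds a large multiple of $\sqrt{D\ln D}$, polynomial word size and polynomial space per point require $\Omega(d/\ln D)$ probes. This becomes $\Omega(d)$ when $d\ge D^{1/2+\varepsilon}$ (Theorem 3 and Corollary 2).
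- **Sharpness for list indexes.** For $d=O(\sqrt{D\ln D})$, some distributions admit linear storage and polynomial query time. For $d\ge D^{1/2+\varepsilon}$, the optimal number of copies for polynomial query time is $d^{\Theta(d)}$, for every distribution that also satisfies a lower bound on the mass of small balls (Sect. 5).

Section 2 states the model, and Sect. 3 proves the instability inequality. Section 4 derives the lower bounds, and Sect. 5 gives the matching constructions. Section 6 discusses the scope of the results.

## 2 Local intrinsic dimension and mutual neighbors

Let $\mu$ be a Borel probability measure on $\mathbb{R}^D$. The data points $X_1,\dots,X_n$ and the query $q$ are independent with law $\mu$. Balls are open and Euclidean, and
$$F_x(\ell)=\mu(B(x,\ell))$$
is the distribution of distances from $x$. Throughout, $2\le d\le D$, $1\le k<n$ and $p=k/n$. Neither $d$ nor $k$ need be an integer. All sets and algorithms are assumed measurable.

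**Definition 1** (Houle 2013) Wherever $F_x$ is positive and differentiable, the local intrinsic dimension of $x$ at radius $\ell$ is $\mathrm{ID}_x(\ell)=\ell F_x'(\ell)/F_x(\ell)$.

Suppose that $F_x$ is continuously differentiable, and that $\mathrm{ID}_x$ is at least $d$ below a radius $r$ and at most $d$ above it. Integration gives $F_x(\lambda r)\le\lambda^dF_x(r)$ for all $\lambda>0$. This applies whenever $\mathrm{ID}_x$ is non-increasing and $\mathrm{ID}_x(r)=d$. We take this inequality, with some slack, as our hypothesis.

**Definition 2** The distribution $\mu$ has a *power-law envelope of exponent $d$ and slack $k$* at sample size $n$ if there is an $r>0$ such that

1. $F_x(\lambda r)\le k\lambda^d/n$ for all $\lambda>0$ and $\mu$-almost all $x$;
2. $F_x(r)\ge3/n$ for all $x$ in a set of measure at least $9/10$.

No manifold structure, smoothness or independence of features is assumed. Unlike the tail model of Amsaleg et al. (2018), the first condition also concerns radii above $r$, although it is vacuous for $\lambda\ge(n/k)^{1/d}$.

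The theorems will be proved in a more general form, in which the radius varies from point to point and very small scales are ignored. Fix a resolution $a\in(0,1]$; the reader may keep $a=1/2$ in mind.

**Definition 3** For an arbitrary distribution $\mu$, let
$$r(x)=\max\{r\ge0:\ F_x(\lambda r)\le p\lambda^d\ \text{ for all }\lambda\ge a/3\}.$$
The set of *mutual neighbor pairs* is
$$G=\{(x,y):|x-y|<\min(r(x),r(y))\},$$
and $G(x)=\{y:(x,y)\in G\}$.

The maximum exists because $F_x$ is left-continuous and $p<1$. The function $r(x)$ is upper semicontinuous, so $G$ is measurable. It is symmetric, and $\mu(G(x))\le p$ for every $x$.

**Lemma 1** *Suppose that $\mu$ satisfies Definition 2. For every $a\in(0,1]$, a procedure that finds a nearest neighbor of $q$ with probability at least $2/3$ finds a data point in $G(q)$ with probability at least $1/2$.*

*Proof* We have $r(x)\ge r$ almost everywhere. The probability that $B(q,r)$ contains no data point is at most $1/10+e^{-3}<1/6$. □

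## 3 Instability of neighborhoods

An index saves work by treating many queries alike. The following theorem limits what such queries can have in common. Put
$$\eta=d^3\exp\Big(-\frac{a^4d^2}{200D}\Big).\tag{1}$$

**Theorem 1** *Let $\mu$ be any distribution on $\mathbb{R}^D$, and let $G$ be as in Definition 3. Let $\sigma$ be a random measure satisfying*
$$\sigma(\mathbb{R}^D)\le1,\qquad \sigma\le\frac{\mu}{a^dp},\qquad \mathrm{E}\,\sigma\le\mu .$$
*Then*
$$\mathrm{E}\int\sigma(G(y))^2\,d\mu(y)\le\eta\,p.\tag{2}$$

For example, take any partition into cells of mass at least $a^dp$. Choose a cell with probability equal to its mass, and let $\sigma$ be $\mu$ conditioned on that cell. The left side of (2) is then $\mathrm{E}\,\mu(G(q)\cap G(q'))$, where $q$ and $q'$ are independent queries from the chosen cell.

The proof compares one pair of points drawn from two random cells with two such pairs. If neighborhoods were stable, dividing a Gaussian weight between the two pairs would barely change its expectation. In $D$ dimensions, however, the covariances of the cells cannot be orthogonal on average. Distances must therefore fluctuate, and dividing the weight has a cost.

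### 3.1 Preliminaries

For a probability measure $\rho$ and a finite measure $\nu$, write $\mathrm{KL}(\rho\|\nu)=\int\ln(d\rho/d\nu)\,d\rho$. We use the chain rule for this quantity, and the Gibbs variational inequality
$$\mathrm{KL}(\rho\|\nu)\ge\int f\,d\rho-\ln\int e^f\,d\nu.\tag{3}$$
In particular, $\mathrm{KL}(\rho\|\nu)\ge0$ if $\nu$ has mass at most 1.

If $X$ and $Y$ are independent random vectors with finite fourth moments and covariance matrices $\Sigma$ and $\Sigma'$, then
$$\operatorname{Var}|X-Y|^2\ge4\operatorname{tr}(\Sigma\Sigma').\tag{4}$$
Indeed, $|X-Y|^2$ is the sum of a function of $X$, a function of $Y$, and $-2\langle X-\mathrm{E}X,Y-\mathrm{E}Y\rangle$. The last term is uncorrelated with the others and has variance $4\operatorname{tr}(\Sigma\Sigma')$.

The representational dimension enters through the inequality $\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/D$, as in the bound of Welch (1974). We also decompose measures by conditioning on a Gaussian observation, a device familiar from stochastic localization (Eldan 2013).

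### 3.2 A single radius

**Lemma 2** *Let $5000\le d\le D$. Let $\nu$ be a measure on $\mathbb{R}^D$ of finite mass $m$, such that $\nu(B(x,\lambda))\le p\lambda^d$ for all $\lambda\ge a/3$ and $\nu$-almost all $x$. Let $\sigma$ be a random measure of mass at most 1, with $\sigma\le\nu/(a^dp)$ and $\mathrm{E}\sigma\le\nu$. Then*
$$\mathrm{E}\int\sigma\big(B(y,e^{1/d})\big)^2d\nu(y)\le15\sqrt d\;mp\,\exp\Big(-\frac{a^4d^2}{200D}\Big).$$

*Proof* We may assume that $\sigma$ is nonzero with positive probability. Put $\theta=d/2$, $\kappa=2\sqrt d$ and $M=\kappa mp$.

*Step 1: Gaussian integrals.* For $\nu$-almost all $x$ and $0<\tau\le3\theta/a^2$,
$$
\begin{aligned}
\int e^{-\tau|x-y|^2}d\nu(y)&\le p\int_0^\infty\tau e^{-\tau u}\big(u^\theta+(a/3)^d\big)\,du\\
&=p\big(\Gamma(\theta+1)\tau^{-\theta}+(a^2/9)^\theta\big)\le\kappa p\Big(\frac{\theta}{e\tau}\Big)^{\theta}.
\end{aligned}\tag{5}
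$$
The last step uses $\Gamma(\theta+1)\le e\sqrt\theta\,(\theta/e)^\theta$, $a^2/9\le\theta/(e\tau)$ and $e\sqrt\theta+1\le\kappa$.

*Step 2: dividing the weight.* Write $\sigma=\sigma_\omega$, and let $\omega'$ be an independent copy of $\omega$. Define
$$K_\tau=\iint e^{-\tau|x-y|^2}d\sigma_\omega(x)\,d\sigma_{\omega'}(y),\qquad
\Phi(\tau)=\ln\mathrm{E}[K_{\theta-\tau}K_\tau]\quad(0<\tau<\theta).$$
Independence, $\mathrm{E}\sigma\le\nu$ and (5) give
$$\mathrm{E}K_\tau\le M\Big(\frac{\theta}{e\tau}\Big)^\theta\qquad(0<\tau\le\theta).\tag{6}$$
By Hölder's inequality, $K_{\theta-\tau}K_\tau\le K_0K_\theta\le K_\theta$. Hence $\Phi\le\ln M-\theta$. As the logarithm of a Laplace transform, $\Phi$ is smooth and convex. It is also symmetric about $\theta/2$. With
$$\Delta=\ln M-\theta-\Phi(\theta/2),$$
we therefore have
$$\ln M-\theta-\Delta\le\Phi(\tau)\le\ln M-\theta.\tag{7}$$

We claim that
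$$\Delta\ge\frac{a^4d^2}{100D}.\tag{8}$$
This is immediate if $\Delta\ge d/100$. In Steps 3–5 we thus assume $\Delta<d/100$, so that
$$\gamma:=\big(a^de^{-\Delta}/\kappa\big)^{1/\theta}\ge0.9\,a^2 .$$

*Step 3: a lower bound on $\Phi''$.* Fix $0<\tau\le\theta/2$, and let $P$ be the law of $\omega$. Give $(\omega,\omega',\xi_1,\xi_2,\xi_1',\xi_2')$ the probability law
$$e^{-\Phi(\tau)-(\theta-\tau)U_1-\tau U_2}\;P(d\omega)P(d\omega')\prod_{i=1}^2\sigma_\omega(d\xi_i)\,\sigma_{\omega'}(d\xi_i'),
\qquad U_i=|\xi_i-\xi_i'|^2 .$$
Write $\mathrm{E}_\tau$ and $\operatorname{Var}_\tau$ for expectation and variance under this law. Then $\Phi''(\tau)=\operatorname{Var}_\tau(U_1-U_2)$.

Put $\tau_1=\theta-\tau$ and $\tau_2=\tau$. Extend the law by drawing, conditionally independently,
$$z_i\sim\mathcal N\Big(\frac{\xi_i+\xi_i'}2,\ \frac{I}{8\tau_i}\Big),\qquad i=1,2 .$$
The identity
$$|x-y|^2+4\Big|z-\frac{x+y}2\Big|^2=2|x-z|^2+2|y-z|^2$$
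factorizes the joint density, with two consequences.

- Given $z=(z_1,z_2)$, the triples $(\omega,\xi_1,\xi_2)$ and $(\omega',\xi_1',\xi_2')$ are independent and identically distributed.
- Given $(z,\omega,\omega')$, the four points are independent. The law of $\xi_2$ is the probability measure $\rho_{z,\omega}\propto e^{-2\tau|x-z_2|^2}\sigma_\omega(dx)$, and that of $\xi_2'$ is $\rho_{z,\omega'}$.

Let $\Sigma_{z,\omega}$ be the covariance matrix of $\rho_{z,\omega}$. Put $\bar\Sigma_z=\mathrm{E}_\tau[\Sigma_{z,\omega}\mid z]$ and $v=\mathrm{E}_\tau\operatorname{tr}\Sigma_{z,\omega}$. Note that $2v\le\mathrm{E}_\tau U_2<\infty$. Conditioning on $(z,\omega,\omega',\xi_1,\xi_1')$ and applying (4), we obtain
$$\Phi''(\tau)\ge4\,\mathrm{E}_\tau\operatorname{tr}(\Sigma_{z,\omega}\Sigma_{z,\omega'})=4\,\mathrm{E}_\tau\operatorname{tr}\bar\Sigma_z^{\,2}\ge\frac{(2v)^2}{D}.\tag{9}$$

*Step 4: a lower bound on $v$.* Given $(\omega,\omega')$, the law of $(\xi_2,\xi_2',z_2)$ is
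$$K_\tau^{-1}e^{-\tau|x-y|^2}\sigma_\omega(dx)\,\sigma_{\omega'}(dy)\,\mathcal N\big(\tfrac{x+y}2,\tfrac I{8\tau}\big)(dz_2).$$
Compare it with the measure
$$\sigma_\omega(dx)\,\sigma_{\omega'}(dy)\,\mathcal N\big(y,\tfrac I{8\tau}\big)(dz_2).$$
The relative entropy between the two Gaussian factors is $\tau|x-y|^2$, which cancels the contribution of $e^{-\tau|x-y|^2}$. The total relative entropy is therefore exactly $-\ln K_\tau$.

Now apply the chain rule, taking $(\xi_2',z_2)$ first. This marginal contributes a non-negative amount, since its reference measure has mass at most 1. Consequently,
$$\mathrm{E}_\tau\mathrm{KL}(\rho_{z,\omega}\|\sigma_\omega)\le\mathrm{E}_\tau\ln\frac1{K_\tau}\le\ln\mathrm{E}_\tau\frac1{K_\tau}\le\ln\frac{\mathrm{E}K_{\theta-\tau}}{e^{\Phi(\tau)}}\le\Delta-\theta\ln\Big(1-\frac\tau\theta\Big),$$
by Jensen's inequality, (6) and (7). Put $u=\gamma(1-\tau/\theta)$. Since $\sigma_\omega\le\nu/(a^dp)$, the definition of $\gamma$ gives
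$$\mathrm{E}_\tau\mathrm{KL}(\rho_{z,\omega}\|\nu)\le-\ln(\kappa p)-\theta\ln u.\tag{10}$$

For a bound in the other direction, apply (3) with $f(y)=-(\theta/u)|x-y|^2$, and average over $x\sim\rho_{z,\omega}$. Since $u\ge0.45a^2$, inequality (5) applies with parameter $\theta/u$. This yields
$$\mathrm{E}_\tau\mathrm{KL}(\rho_{z,\omega}\|\nu)\ge-\frac{2\theta v}{u}+\theta-\ln(\kappa p)-\theta\ln u.$$
Comparison with (10) shows that $2v\ge u$.

*Step 5: integration.* By (9), $\Phi''(\tau)\ge\gamma^2(1-\tau/\theta)^2/D$ on $(0,\theta/2]$. As $\Phi'(\theta/2)=0$,
$$\Delta\ge\Phi(0+)-\Phi(\theta/2)=\int_0^{\theta/2}\tau\,\Phi''(\tau)\,d\tau\ge\frac{11}{192}\,\frac{\gamma^2\theta^2}{D}\ge\frac{a^4d^2}{100D}.$$
This proves (8).

*Step 6: return to balls.* On finite measures on $\mathbb{R}^{2D}$, consider the bilinear form given by the positive definite kernel
$$\exp\Big(-\frac\theta2\big(|x_1-y_1|^2+|x_2-y_2|^2\big)\Big).$$
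Let $\alpha=\mathrm{E}[\sigma\otimes\sigma]$, and let $\alpha'$ be the image of $\nu$ under $y\mapsto(y,y)$. Then $\langle\alpha,\alpha\rangle=e^{\Phi(\theta/2)}=Me^{-\theta-\Delta}$, while $\langle\alpha',\alpha'\rangle\le Me^{-\theta}$ by (5). The Cauchy–Schwarz inequality gives
$$\mathrm{E}\int\Big(\int e^{-\theta|x-y|^2/2}d\sigma(x)\Big)^2d\nu(y)=\langle\alpha,\alpha'\rangle\le Me^{-\theta-\Delta/2}.$$
If $|x-y|<e^{1/d}$, then $\theta|x-y|^2\le\theta e^{1/\theta}\le\theta+2$. The quantity in the lemma is thus at most $e^2Me^{-\Delta/2}$. The result follows from (8) and $2e^2<15$. □

### 3.3 Varying radii

*Proof of Theorem 1* The left side of (2) is at most $\mathrm{E}\int\sigma(G(y))\,d\mu(y)\le p$. We may therefore assume $\eta<1$. Then $d>600\ln d$, which for $d\ge2$ forces $d>5000$.

Call a pair $(x,y)\in G$ *short* if $|x-y|<\frac12\max(r(x),r(y))$, and *long* otherwise. By Definition 3, the set $G_{\rm short}$ of short pairs has $\mu\otimes\mu$-measure at most $2\cdot2^{-d}p$.

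For $R\in\{e^{j/d}:j\in\mathbb Z\}$, let $G_R$ consist of the long pairs with $R\le|x-y|<Re^{1/d}$. Both members of such a pair lie in
$$V_R=\{x:R<r(x)<2Re^{1/d}\}.$$
Each point belongs to at most $d\ln2+2\le d$ of the sets $V_R$. Since $\sigma$ has mass at most 1, the Cauchy–Schwarz inequality gives
$$\sigma(G(y))^2\le2\,\sigma(G_{\rm short}(y))+d\sum_R\sigma(G_R(y))^2.$$

For $x\in V_R$ and $\lambda\ge a/3$, we have $F_x(\lambda R)\le F_x(\lambda r(x))\le p\lambda^d$. Lemma 2 therefore applies to the restrictions of $\mu$ and $\sigma$ to $V_R$, after distances are divided by $R$. The left side of (2) is thus at most
$$4\cdot2^{-d}p+15d^{3/2}p\,e^{-a^4d^2/(200D)}\sum_R\mu(V_R)\le(4+15d^{5/2})\,p\,e^{-a^4d^2/(200D)}\le\eta p .$$
□

## 4 Lower bounds for search

### 4.1 List indexes

We first use the list-of-points model of Andoni et al. (2017), allowing the lists to be designed for the distribution.

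**Definition 4** A *list index* is a countable family of pairs of sets $(A_j,B_j)$. It may depend arbitrarily on $\mu$ and $n$, but not on the sample. List $j$ stores the data points in $A_j$, and a query $q$ scans every list for which $q\in B_j$. Its *storage factor* and *query time* are
$$s=\sum_j\mu(A_j),\qquad T=\sum_j\mu(B_j)\big(1+n\mu(A_j)\big).$$

Thus $s$ is the expected number of copies of a data point, and $T$ is the expected number of lists opened and entries scanned. Deciding which lists to open is free. The model includes multi-table and multi-probe hashing, locality-sensitive filters, and inverted files or partition trees trained on an independent sample of any size.

**Theorem 2** *Let $\mu$ be any distribution on $\mathbb{R}^D$. If a list index scans a data point in $G(q)$ with probability at least $\beta$, then*
$$\frac\beta k\le a^ds+2\,(T^2\eta)^{1/3}.\tag{11}$$
*In particular,*
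$$s\ge\frac{\beta}{2k}\,a^{-d}\qquad\text{or}\qquad T\ge\Big(\frac{\beta}{4kd}\Big)^{3/2}\exp\Big(\frac{a^4d^2}{400D}\Big).$$

*Proof* We may assume $0<T<\infty$. Let $H=G\cap\bigcup_j(B_j\times A_j)$. A union bound over the data gives $\beta/k\le(\mu\otimes\mu)(H)/p$.

Fix $L>0$. By Markov's inequality, the queries that open more than $L$ lists have measure at most $T/L$. They contribute at most $pT/L$ to the measure of $H$. Remove them from each $B_j$, and call the resulting set $B_j'$.

The lists with $\mu(B_j')<a^dp$ contribute at most $\sum_ja^dp\,\mu(A_j)=a^dps$.

Let $\mathcal J$ index the remaining lists. For $j\in\mathcal J$, let $\sigma$ equal $\mu(\,\cdot\mid B_j')$ with probability $\mu(B_j')/L$, and let $\sigma=0$ with the remaining probability. Since $\sum_j\mathbf 1_{B_j'}\le L$, these probabilities sum to at most 1, and $\mathrm{E}\sigma\le\mu$. Theorem 1 gives
$$\sum_{j\in\mathcal J}\frac1{\mu(B_j')}\int\mu(B_j'\cap G(y))^2\,d\mu(y)\le L\eta p.$$
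By the Cauchy–Schwarz inequality and $1/n\le p$, these lists contribute at most
$$\sum_{j\in\mathcal J}\int_{A_j}\mu(B_j'\cap G(y))\,d\mu(y)\le\Big(\sum_j\mu(A_j)\mu(B_j')\Big)^{1/2}(L\eta p)^{1/2}\le p\sqrt{TL\eta}.$$
Adding the three contributions and taking $L=(T/\eta)^{1/3}$ proves (11). One of the two terms on its right side must be at least $\beta/(2k)$, which gives the last assertion. □

The right side of (11) is concave in $(s,T)$. The theorem therefore also holds for randomized indexes, with expected costs.

**Corollary 1** *Let $\mu$ satisfy Definition 2, let $T_0\ge2$, and suppose that*
$$\Lambda:=\frac{d^2}{600\,D\ln(8kdT_0)}\ge1 .$$
*Every list index that has query time at most $T_0$ and finds a nearest neighbor with probability at least $2/3$ satisfies*
$$s\ge\frac{\Lambda^{d/4}}{4k}.$$

*Proof* By Lemma 1, Theorem 2 applies with $\beta=1/2$ and $a=\Lambda^{-1/4}$. Its second alternative becomes $T\ge T_0^{3/2}$, which is excluded. □

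In particular, if $k$ and $T_0$ are polynomial in $D$, then $s\ge2^d/(4k)$ as soon as $d$ exceeds a sufficiently large multiple of $\sqrt{D\ln D}$.

### 4.2 Arbitrary data structures

In the cell-probe model, a data structure consists of $S$ cells of $w\ge1$ bits, whose contents are an arbitrary function of the sample. The query algorithm knows $q$, $\mu$ and $n$. It reads at most $t$ cells adaptively and returns the index of a data point. All computation is free. The model thus includes neighborhood graphs and every other structure built from the sample itself.

The proof below uses the random labels and cell sampling of Panigrahy et al. (2010). Theorem 1 is a statement about averages, so their expansion hypothesis is not available. Instead, we sample each cell with a probability that depends on the weight of the queries reaching it. This preserves the average required by Theorem 1 in every round.

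**Theorem 3** *Let $\mu$ be any distribution on $\mathbb{R}^D$. Suppose that a possibly randomized data structure returns a data point in $G(q)$ with probability at least $\beta>0$. Put*
$$Q=\frac{128\,k^2(t+1)^2w}{\beta^2}.$$
*If $\eta Q^2\le1$, then*
$$S+n\ge\frac nQ\,a^{-d/(t+1)}.$$

*Proof* By averaging, we may fix the random choices of the data structure. We may also assume that it always makes exactly $t$ probes. Put $J=t+1$, $S'=S+n$ and $N=n/Q$, so that $Np=k/Q\le1$. Suppose, for a contradiction, that
$$(S'/N)^J<a^{-d}.\tag{12}$$

*Step 1: labels.* Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of the data, stored in $n$ additional cells. After selecting an index, the algorithm uses one more probe to read its sign. Call this sign $f(q)$, and define
$$b_i=\int_{G(X_i)}f(q)\,d\mu(q),\qquad|b_i|\le p.$$
The selected index does not depend on the signs. Hence
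$$\sum_i\mathrm{E}[\epsilon_ib_i]\ge\beta.\tag{13}$$
We shall approximate the $b_i$ using too few cells for this correlation to be possible.

*Step 2: sampling.* We reveal cells in $J$ rounds, and maintain weights $W_j(q)$, starting from $W_0=1$. A query with $W_{j-1}(q)>0$ will have had its first $j-1$ probes answered by revealed cells, so its next address is known.

In round $j$, let $\mu_{j,c}$ be the restriction of $W_{j-1}\mu$ to the queries whose next address is $c$. Put
$$m_{j,c}=\mu_{j,c}(\mathbb{R}^D)+\frac1{S'},\qquad\pi_{j,c}=\min(1,Nm_{j,c}).$$
Select and reveal each cell $c$ with probability $\pi_{j,c}$, using fresh independent uniform random variables. For a query with address $c$, set $W_j=W_{j-1}/\pi_{j,c}$ if $c$ is selected. Set $W_j=0$ for all other queries.

Conditionally on the data and signs, $W_j(q)$ is a martingale of mean 1. Moreover, $W_j\le(S'/N)^j$ and $\mathrm{E}\sum_cm_{j,c}=2$. The expected number of cells revealed in each round is therefore at most $2N$.

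Let $Z$ consist of all the uniform variables and the revealed contents. Given the uniform variables, earlier contents determine which cells are revealed next. The concatenated contents thus form a prefix-free code, of expected length at most $2NJw$ bits. Writing $X$ for the sample and measuring mutual information in nats, we obtain
$$I(Z;X,\epsilon)\le hn,\qquad h=\frac{2Jw}{Q}=\frac{\beta^2}{64k^2J}.\tag{14}$$

*Step 3: variance.* Put $b_{i,j}=\int_{G(X_i)}W_jf\,d\mu$. Then $b_{i,0}=b_i$, while $b_{i,J}$ is determined by $Z$ and $X_i$. Given the data, the signs and the earlier rounds, the increment $b_{i,j}-b_{i,j-1}$ has mean zero and variance at most $v_j(X_i)$, where
$$v_j(y)=\frac1N\sum_c\frac{\mu_{j,c}(G(y))^2}{m_{j,c}}.$$
The function $v_j$ is determined by $Z$.

Choose an outcome of the whole experiment together with an address $c$, weighting the original probability law by $m_{j,c}/2$. This is again a probability law. Under it, the random measure $\sigma=\mu_{j,c}/m_{j,c}$ has mass at most 1 and expectation $\mu/2$. By (12),
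$$\sigma\le S'(S'/N)^{j-1}\mu=N(S'/N)^j\mu\le\frac{\mu}{a^dp}.$$
Theorem 1 therefore gives, under the original law,
$$\mathrm{E}\int v_j\,d\mu\le\frac{2\eta p}{N}.\tag{15}$$

*Step 4: passing to the data points.* Let $g_j=\min(1,\sqrt{v_j}/p)$. Apply (3) to the joint law of $(Z,X_i)$ and the product of its marginals. Since $e^g\le1+2g$ on $[0,1]$,
$$\mathrm{E}\,g_j(X_i)\le I(Z;X_i)+2\,\mathrm{E}\int g_j\,d\mu.$$
The $X_i$ are independent, so $\sum_iI(Z;X_i)\le hn$. With (15) and Jensen's inequality, this yields
$$\frac1n\sum_i\mathrm{E}\,g_j(X_i)\le h+2\sqrt{\frac{2\eta}{Np}}\le h+2\sqrt{2\eta Q}.$$

Let $\hat b_i$ be $b_{i,J}$ truncated to $[-p,p]$. Then
$$|\hat b_i-b_i|\le\sum_{j=1}^J\min\big(2p,\ |b_{i,j}-b_{i,j-1}|\big).$$
By the variance bound, the $j$-th term has expectation at most $2p\,\mathrm{E}g_j(X_i)$. Hence
$$\sum_i\mathrm{E}|\hat b_i-b_i|\le2kJh+4kJ\sqrt{2\eta Q}\le\frac\beta{32}+\frac\beta2.\tag{16}$$
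The last step uses (14), $32k^2J^2\le\beta^2Q/4$ and $\eta Q^2\le1$.

*Step 5: contradiction.* Each $\hat b_i$ is a function of $(Z,X)$. Pinsker's inequality gives
$$\mathrm{E}[\epsilon_i\hat b_i]\le p\,\mathrm{E}\big|\mathrm{E}[\epsilon_i\mid Z,X]\big|\le p\sqrt{2I(\epsilon_i;Z,X)}.$$
By independence, $\sum_iI(\epsilon_i;Z,X)\le I(\epsilon;Z\mid X)\le hn$. It follows that
$$\sum_i\mathrm{E}[\epsilon_i\hat b_i]\le k\sqrt{2h}\le\beta/4.$$
Together with (16), this contradicts (13). □

**Corollary 2** *Fix $C\ge1$ and $\varepsilon>0$, and let $D$ be sufficiently large. Suppose that $\mu$ satisfies Definition 2 with $k\le D^C$. Consider a data structure with $w\le D^C$ and $S\le nD^C$ that finds a nearest neighbor with probability at least $2/3$. There are constants $C',c>0$, depending only on $C$, such that:*

1. *if $d\ge C'\sqrt{D\ln D}$, then $t\ge cd/\ln D$;*
2. *if $d\ge D^{1/2+\varepsilon}$, then $t\ge c\,\varepsilon d$.*

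*Proof* We may assume $t\le d$. By Lemma 1 we may take $\beta=1/2$, so that $Q=D^{O(C)}$. Take $a=1/2$ in the first case and $a=D^{-\varepsilon/4}$ in the second. In either case (1) gives $\eta Q^2\le1$, provided that $C'$ and $D$ are large enough. Theorem 3 then yields $(t+1)\cdot O(C\ln D)\ge d\ln(1/a)$. □

## 5 Sharpness

### 5.1 The threshold and the query time

The dependence on the representational dimension cannot be removed.

**Proposition 1** *Let $2\le d\le D/4$ and $n\ge6e^{2d^2/D}$. There is a distribution on $\mathbb{R}^D$ that satisfies Definition 2 with $k=6$, has $\mathrm{ID}_x(r)=d$ throughout its support, and admits a list index with*
$$s=1,\qquad T\le1+12\,e^{2d^2/D}.$$
*This index finds a nearest neighbor with probability at least $1-e^{-3}$.*

*Proof* Let $F$ be the distance distribution of the uniform measure on the unit sphere. It is continuously differentiable, and $F(\ell)=O(\ell^{D-1})$ near zero. Hence $F(\ell)/\ell^d$ attains its maximum at some $r>0$. With $p_0=F(r)$, we have $rF'(r)/F(r)=d$ and $F(\lambda r)\le p_0\lambda^d$ for all $\lambda>0$.

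We claim that $p_0\ge\frac12e^{-2d^2/D}$. This is clear if $r\ge\sqrt2$, since $F(\sqrt2)=1/2$. Otherwise write $r^2=2(1-c)$ with $0<c<1$. Then
$$\tfrac12(1-c)^{d/2}\le p_0\le\tfrac12(1-c^2)^{(D-1)/2}.$$
The first inequality follows by comparing $r$ with $\sqrt2$. The second is the usual bound for a spherical cap, obtained by substituting $1-x^2=(1-c^2)(1-y^2)$ in $\int_c^1(1-x^2)^{(D-3)/2}dx$. Together they imply
$$e^{-cd}\le(1+c)^{-d}\le(1-c^2)^{D-1-d}\le e^{-c^2D/2}.$$
Thus $c\le2d/D\le1/2$, and $p_0\ge\frac12e^{-cd}\ge\frac12e^{-2d^2/D}$, as claimed.

Let $\mu$ be the equal mixture of $N=\lfloor np_0/3\rfloor\ge1$ translates of the sphere. If they are sufficiently far apart, then at every point of the support
$$F_x(r)=p_0/N\in[3/n,\,6/n],\qquad F_x(\lambda r)\le\lambda^dp_0/N\quad\text{for all }\lambda>0.$$
Use one list for each sphere, and let each query scan its own sphere. Then $s=1$ and $T=1+n/N\le1+6/p_0$. The search succeeds whenever that sphere contains a data point, which has probability at least $1-e^{-3}$. □

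For $d=O(\sqrt{D\ln D})$, this gives linear storage and polynomial query time. For larger $d\le D/4$, it matches the exponent $d^2/D$ of Theorem 2 up to a constant factor.

### 5.2 The storage

The usual device of precomputing answers on a fine net matches the storage bound.

**Proposition 2** *Let $\mu$ satisfy Definition 2, and suppose in addition that*
$$F_x\big(r/(2d)\big)\ge(4d)^{-d}/n\quad\text{for every }x\text{ in the support of }\mu.\tag{17}$$
*Then some list index finds a nearest neighbor with probability at least $2/3$, and has $T\le1+ek$ and $s\le ek(4d)^d$.*

*Proof* Choose a maximal $r/d$-separated subset $\{c_j\}$ of the support. By (17), it has at most $n(4d)^d$ elements. Let the $B_j$ be its Voronoi cells, with ties broken by index, and put $A_j=B(c_j,(1+1/d)r)$.

By lower semicontinuity, the first condition of Definition 2 holds throughout the support. Hence $\mu(A_j)\le ek/n$, which gives both cost bounds. Every data point within distance $r$ of a query in the support belongs to the list that it scans. Such a point exists with probability at least $9/10-e^{-3}$. □

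**Corollary 3** *Fix $C\ge1$ and $\varepsilon>0$, and let $D$ be sufficiently large. Suppose that $\mu$ satisfies Definition 2 and (17), with $k\le D^C$ and $d\ge D^{1/2+\varepsilon}$. Among list indexes with query time at most $D^{C+1}$ and success probability at least $2/3$, the optimal storage factor is $d^{\Theta(d)}$. The implied constants depend only on $C$ and $\varepsilon$.*

*Proof* Proposition 2 gives the upper bound. In Corollary 1 we have $\Lambda\ge D^\varepsilon\ge d^\varepsilon$ for large $D$, so $s\ge d^{\varepsilon d/4}/(4k)$. □

## 6 Conclusion

Under a power-law envelope with polynomial slack, LID certifies the difficulty of Euclidean nearest neighbor search once it exceeds a threshold of order $\sqrt{D\ln D}$. Above the threshold, no further structure in the distribution allows a list index to have both small storage and polynomial query time. Below it, some distributions are easy. This suggests reporting the ratio $\mathrm{LID}^2/D$ alongside LID when comparing retrieval benchmarks.

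The results have several limits. The constants make them asymptotic statements, with no numerical content for datasets of moderate dimension. They concern the retrieval of true or low-rank neighbors, as measured by recall, rather than approximation of the nearest distance within a constant factor. The envelope constrains radii above the neighborhood as well as those within it, so a single LID estimate does not verify the hypothesis.

It remains open whether the condition at large radii can be localized, and whether the power $a^4$ in the trade-off is optimal.
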